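# Subexponential Horizons for Multiclass Calibration Distance under Simultaneous Play

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many rounds a randomized forecaster needs to calibrate forecasts of $K$ outcomes when an adaptive adversary cannot see the current forecast. We show that expected average calibration distance at most $\varepsilon$ is achievable at every horizon $T\ge\exp(C\sqrt K\log^{11/2}(2K/\varepsilon))$. The guarantee also holds for the larger unbinned calibration error (ECE). It extends to any compact convex subset of the unit ball of any norm on $\mathbb R^d$, with $d$ in place of $K$. For $\varepsilon\le1/K$, the published upper bounds known to us are at least exponential in $K$.

Conversely, average distance $K^{-3/2}$, or average ECE $K^{-1/2}$, requires $\exp(\Omega(\sqrt K))$ rounds even against fixed outcome strings. The minimax horizon at accuracy $K^{-a}$ is therefore $\exp(\widetilde\Theta(\sqrt K))$ for every fixed $a\ge3/2$, and for every fixed $a\ge1/2$ in the case of ECE. The forecaster cancels errors made at short time scales by reweighting later rounds at longer scales. The upper bound is an existence result and carries no efficiency guarantee.

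## 1 Introduction

A forecaster of $K$ outcomes is calibrated if, on the rounds where it announces a distribution $z$, the outcomes have empirical distribution $z$ [8]. ECE adds up the violations of this condition. Calibration distance [3, 15] is the total movement of the forecasts needed to satisfy it exactly in hindsight.

For two outcomes, the minimax order of the distance is known. The manuscript [11] proves the rate $\Theta(\sqrt T)$ under simultaneous play, and Ji and Gu [10] prove the lower bound against fixed strings.

With many outcomes, the first question is how long it takes to reach a prescribed average error $\varepsilon$. Grid-based forecasters take $(1/\varepsilon)^{O(K)}$ rounds. Recent multiscale forecasters take $K^{\mathrm{poly}(1/\varepsilon)}$ rounds [6, 7, 13]. Once $\varepsilon$ falls to $1/K$, the size of an average class probability, neither bound is better than exponential in $K$.

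**Our results.** We prove that $\exp(\sqrt K\,\mathrm{polylog}(K/\varepsilon))$ rounds suffice for a randomized forecaster under simultaneous play, for both losses. A lower bound shows that the power $\sqrt K$ is optimal at every sufficiently small inverse-polynomial accuracy. The upper bound applies to arbitrary norms. It therefore also gives a subexponential horizon for swap regret with linear rewards in dimension $d$.

**Proof ideas.** The lower bound colors a binary tree of depth about $\sqrt K$ at random. Any forecast underestimates some colors that have not yet been revealed, and a short list of those colors is a witness of miscalibration.

For the upper bound, suppose first that the law of the outcomes is known. We divide time into nested blocks and pair each block with a later sibling. The forecast averages the predicted means of the current blocks and is used on their partners. The resulting errors are cancelled by tilting the weights inside longer partner blocks.

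The main difficulty is keeping the tilted weights nonnegative. We choose the tilts in a local metric defined by a fixed-point equation. In this metric, the $j$ largest eigenvalues of a truncated future covariance sum to $\widetilde O(\sqrt j)$ at every node. These bounds give exponential tails for the tilts. The case $j=d$ also shows that only $\widetilde O(\sqrt d)$ time scales must be discarded on average.

## 2 Protocols and main results

### 2.1 Calibration distance

Let $\mathcal P$ be a nonempty compact convex subset of the unit ball of a norm $\|\cdot\|$ on $\mathbb R^d$. For $y\in\mathcal P^T$, let $\mathcal C(y)$ consist of the $r\in\mathcal P^T$ such that $\sum_{t:r_t=z}(y_t-z)=0$ for all $z$. Define

$$\mathrm{CalDist}(p,y):=\min_{r\in\mathcal C(y)}\sum_t\|p_t-r_t\|,\qquad \mathrm{ECE}(p,y):=\sum_z\Big\|\sum_{t:p_t=z}(y_t-z)\Big\|.$$

In the *$K$-outcome game*, $\mathcal P$ is the simplex $\Delta_K$, the norm is $\ell_1$, and the outcomes are vertices.

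### 2.2 Simultaneous and oblivious protocols

In round $t$ the forecaster draws $P_t\in\mathcal P$. An adaptive adversary chooses $Y_t$ knowing the forecasting strategy and $(P_s,Y_s)_{s<t}$, but not $P_t$. An oblivious adversary fixes the whole string before play.

We allow the forecaster private state. In the $K$-outcome game, drawing each forecast from its conditional law given the public history gives an equivalent behavioral kernel in the sense of [11].

Let $T_{\rm dist}(K,\varepsilon)$ be the least $T$ at which some forecaster has $\mathbb E\,\mathrm{CalDist}\le\varepsilon T$ against every adaptive adversary in the $K$-outcome game. Define $T_{\rm ECE}$ in the same way.

### 2.3 Main minimax theorem

**Theorem 2.1 (Subexponential horizon).** *There is an absolute constant $C$ with the following property. For every $d$, norm and set $\mathcal P$ as above, and every $\varepsilon\in(0,1/2]$, some randomized forecaster satisfies*

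$$\mathbb E\,\mathrm{CalDist}(P,Y)\le\mathbb E\,\mathrm{ECE}(P,Y)\le\varepsilon T$$

*against every adaptive adversary under simultaneous play, for all*

$$T\ge\exp\big(C\sqrt d\,\log^{11/2}(2d/\varepsilon)\big).$$

**Theorem 2.2 (Fixed-string lower bound).** *Let $D\ge1$ be an integer, $K\ge512D^2$ and $T\le2^D$. Every randomized forecaster in the $K$-outcome game has $\mathbb E\,\mathrm{CalDist}\ge T/(1028D^3)$ on some fixed string, and $\mathbb E\,\mathrm{ECE}\ge T/(4D)$ on some fixed string.*

For $D=\lfloor\sqrt{K/512}\rfloor$ we have $4D<\sqrt K$ and $1028D^3<K^{3/2}$. The two theorems therefore combine as follows.

**Corollary 2.3 (Minimax horizon).** *For every fixed $a\ge3/2$, as $K\to\infty$,*

$$\Omega(\sqrt K)\le\log T_{\rm dist}(K,K^{-a})\le O_a\big(\sqrt K\log^{11/2}K\big).$$

*The same bounds hold for $\log T_{\rm ECE}(K,K^{-a})$ for every fixed $a\ge1/2$.*

**Corollary 2.4 (Swap regret).** *Let $\mathcal X$ be a nonempty compact subset of the dual unit ball. Under simultaneous play with reward vectors $Y_t\in\mathcal P$, and at the horizons of Theorem 2.1, a randomized learner can choose $x_t\in\mathcal X$ so that*

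$$\mathbb E\sup_{\phi:\mathcal X\to\mathcal X}\sum_t\langle\phi(x_t)-x_t,Y_t\rangle\le2\varepsilon T.$$

*Proof.* Use the standard reduction in which $x_t$ is a fixed best response to $P_t$. The sum is then at most $\sum_t\langle\phi(x_t)-x_t,Y_t-P_t\rangle\le2\,\mathrm{ECE}$. ∎

## 3 Related work

**Classical sequential calibration.** Foster and Vohra [8] established randomized calibration. Our reduction to a known outcome law follows Hart's minimax viewpoint [9].

**Distance to calibration.** Błasiok et al. [3] introduced the distance, and Qiao and Zheng [15] began its sequential study. The binary rate is determined by [2, 10, 11, 15]. Deliberately offsetting earlier residuals is an idea used in [15], and our witness inequality is the vector form of the one in [11].

**High-dimensional calibration.** Peng [13] and Fishelson, Golowich, Mohri and Schneider [6] obtained horizons polynomial in $K$ at fixed accuracy. Fishelson and Mohri [7] give a further construction based on harmonic weights. Nested time blocks, with each block predicted from earlier siblings, come from [6, 13] and from the swap-regret algorithms of [4, 14]. We add a mechanism that uses finite dimension to cancel the error of such predictions.

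Random hierarchical lower bounds appear in [13] and, for swap regret, in [5]. The preprint [16] proves further ECE lower bounds using oblivious adversaries. We have not compared its bounds with Theorem 2.2 in detail, and we claim no priority for the ECE part of that theorem. Our main contribution is Theorem 2.1.

**Tools.** We use parallel sums of matrices [1], the martingale John–Nirenberg argument and Newman's sampling argument [12]. Our metric is related in spirit to Lewis weights and to the log-determinant potential of online regression.

## 4 Calibration witnesses

**Lemma 4.1.** *Always $\mathrm{CalDist}\le\mathrm{ECE}$. In the $K$-outcome game, suppose $f:\Delta_K\to[0,1]^K$ satisfies $\|f(p)-f(r)\|_\infty\le\lambda\|p-r\|_1$. Then*

$$\sum_t\langle f(p_t),y_t-p_t\rangle\le\min\{\mathrm{ECE}(p,y),\,(2\lambda+1)\mathrm{CalDist}(p,y)\}.$$

*Proof.* Replacing each forecast value by the mean outcome on its level set costs ECE and produces a calibrated sequence. This proves the first claim. Grouping by forecast value bounds the displayed sum by ECE. For $r\in\mathcal C(y)$, the same sum equals

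$$\sum_t\langle f(p_t)-f(r_t),y_t-p_t\rangle+\sum_t\langle f(r_t),r_t-p_t\rangle,$$

and $\|y_t-p_t\|_1\le2$. ∎

## 5 The lower bound

*Proof of Theorem 2.2.* Give each nonroot vertex of a complete binary tree of depth $D$ an independent uniform color in $[K]$. Identify round $t$ with the $t$th leaf. The outcome $Y_t$ is the color of an independently chosen uniform vertex among the $D$ nonroot vertices on the path to that leaf.

Put $h=1/(128D^2)$ and fix $\theta\in[h,2h]$. Given $p\in\Delta_K$, call a vertex *heavy* if $p$ gives its color probability greater than $\theta$, and *light* otherwise. At most $1/h\le K/4$ colors are heavy.

Leaf $t$ and the right siblings of the vertices on its path are the roots of at most $D+1$ subtrees. These subtrees partition the leaves numbered at least $t$. Let $\partial_t(p)$ be the set of light vertices in these subtrees that have no light proper ancestor within their subtree.

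Let $s(p)$ be the first leaf with $|\partial_{s(p)}(p)|\le16D$. It exists because the last leaf qualifies. Let $A_\theta(p)$ be the set of colors on $\partial_{s(p)}(p)$. Then

$$p(A_\theta(p))\le16D\cdot2h=\frac1{4D}.\tag{5.1}$$

The colors in the subtrees belonging to round $t$ are independent of $P_t$. Hence

$$\mathbb E|\partial_t(P_t)|\le(D+1)\sum_{j\ge0}2^j4^{-j}\le4D.$$

With probability at least $1/2$, therefore, leaf $t$ is light for $P_t$ and $|\partial_t(P_t)|\le16D$. In that case $s(P_t)\le t$, and the path to leaf $t$ meets $\partial_{s(P_t)}(P_t)$. It follows that

$$\mathbb P\big(Y_t\in A_\theta(P_t)\big)\ge\frac1{2D}.\tag{5.2}$$

Let $f(p)$ be the average of the indicator vector of $A_\theta(p)$ over uniform $\theta\in[h,2h]$. For a fixed coloring, $A_\theta(p)$ depends only on the set of heavy colors. These sets differ for $p$ and $r$ with probability at most $\|p-r\|_1/h$, so Lemma 4.1 applies with $\lambda=1/h$.

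By (5.1) and (5.2), the expected witness sum is at least $T/(4D)$. Since $2\lambda+1\le257D^2$, averaging over the random string gives both claims. ∎

## 6 An upper bound for a known law

Fix a finite set $\mathcal Y$ in the Euclidean unit ball of $\mathbb R^d$, and write $|\cdot|$ for the Euclidean norm.

A *partial forecaster* of length $N$ has finitely many labels. Before seeing $y_t$, it deterministically gives the labels weights $w_{t,s}\ge0$ with $\sum_sw_{t,s}\le1$. Label $s$ has a value $p_s\in\operatorname{conv}\mathcal Y$, chosen by the time it first receives weight. Set

$$\mathrm{mass}:=\sum_{t,s}w_{t,s},\qquad\mathrm{err}:=\sum_s\Big|\sum_tw_{t,s}(y_t-p_s)\Big|.$$

**Proposition 6.1.** *For $\eta\in(0,1/2]$ there is $N=N(d,\eta)\le\exp(C\sqrt d\log^{11/2}(2d/\eta))$ with the following property. For every law on $\mathcal Y^N$, some partial forecaster with $N$ labels has $\mathbb E\,\mathrm{mass}\ge N/8$ and $\mathbb E\,\mathrm{err}\le\eta N$.*

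### 6.1 Parameters and the tree

Choose a small absolute constant $c_0>0$ and then a large absolute constant $C_0$. Set

$$\ell=\lceil C_0\log(2d/\eta)\rceil,\qquad\tau=\frac{c_0}{\ell^2},\qquad\alpha=\frac{\tau^2}{9\ell^2},$$

$$L=\big\lceil12\ell\sqrt{\ell d/\alpha}\,\big\rceil,\qquad H=8^\ell,\qquad B=16^\ell,\qquad N=B^L.$$

Then $L=O(\sqrt d\,\ell^{9/2})$, so $N$ has the stated size.

Call a quantity *negligible* if it is at most $C(dL)^Ce^{-\ell/C}$ for an absolute constant $C$ that does not depend on $C_0$. By taking $C_0$ large, we may assume that each negligible quantity below is at most $\min\{\eta,\tau\}$. We may also assume $(L+1)2^\ell\le e^\ell$ and $1+\log d\le\ell$.

At level $k\in\{0,\dots,L\}$, divide time into consecutive blocks of length $B^{L-k}$. A *node* is a block together with a positive-probability history of the outcomes before that block.

Draw $y$ from the given law and an independent uniform round $s\in[N]$. Let $u_k$ be the level-$k$ node containing $s$. Each node determines its parent, so $(u_k)$ is a random path in a finite tree. Write $\mathbb E_u$ for conditional expectation given that the path passes through $u$, and write $c$ for the next node. Define

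$$m_u:=\mathbb E_u[y_s],\qquad\xi_c:=m_c-m_u.$$

The $\xi_c$ are martingale increments. The conditional covariance $\Sigma_u$ of their sum below $u$ satisfies $\Sigma_u\preceq I$.

### 6.2 A self-consistent metric

Fix a set $G$ of nonroot nodes and put $\chi_c=\mathbf 1\{c\in G\}$.

**Lemma 6.2.** *There are matrices $0\preceq X_u\preceq I$, vanishing at the leaves, with the following property. Define*

$$\Lambda_{\rm root}=2^{-\ell}I,\quad\Lambda_c=\Lambda_u+\chi_cX_c,\quad\Pi_u=X_u\Lambda_u^{-1},\quad\omega_c=\frac{\chi_c\,\alpha}{\max\{\alpha,\ \xi_c^\top\Lambda_u^{-1}\xi_c\}}.$$

*Then every internal node satisfies*

$$\Pi_u=\mathbb E_u\big[\omega_c\xi_c\xi_c^\top\Lambda_u^{-1}+\Pi_c\big].\tag{6.1}$$

*Proof.* Consider the compact convex set of families with $0\preceq X_u\preceq\Sigma_u$. The matrix

$$\Pi_c\Lambda_u=X_c-\chi_cX_c\Lambda_c^{-1}X_c\tag{6.2}$$

is symmetric and lies between $0$ and $X_c$. The map $X_u\mapsto\mathbb E_u[\omega_c\xi_c\xi_c^\top+\Pi_c\Lambda_u]$ is therefore a continuous self-map of this set. Brouwer's theorem gives a fixed point. ∎

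For symmetric matrices, use the dual pair of norms

$$\|Q\|_u:=\|\Lambda_u^{1/2}Q\Lambda_u^{1/2}\|_F,\qquad\|\Gamma\|_u^*:=\|\Lambda_u^{-1/2}\Gamma\Lambda_u^{-1/2}\|_F.$$

The first increases with $\Lambda_u$. Let $G':=\{c\in G:\omega_c=1\}$ be the set of nodes of $G$ whose increments are not truncated.

**Lemma 6.3 (Spectral bound).** *At every node, the $j$ largest eigenvalues of $\Pi_u$ sum to at most $3\sqrt{\alpha\ell j}$. Consequently,*

$$\|X_u\|_u^*\le\tau,\qquad\mathbb E\,\#\{k:u_k\in G\setminus G'\}\le\frac L{4\ell}.\tag{6.3}$$

*Proof.* Fix a $d\times j$ matrix $U$ of rank $j$, write $A^U=U^\top AU$, and set

$$x_u=\operatorname{tr}\big[(\Lambda_u^U)^{-1}X_u^U\big].$$

If $c\in G$, the matrix (6.2) is the parallel sum of $X_c$ and $\Lambda_u$. Its quadratic form at $v$ is $\min_{a+b=v}(a^\top X_ca+b^\top\Lambda_ub)$. Restricting $a,b$ to the range of $U$ gives

$$(\Pi_c\Lambda_u)^U\preceq X_c^U(\Lambda_c^U)^{-1}\Lambda_u^U.$$

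For $c\notin G$ this is an equality. We also have

$$\omega_c\,\xi_c^\top U(\Lambda_u^U)^{-1}U^\top\xi_c\le\omega_c\,\xi_c^\top\Lambda_u^{-1}\xi_c\le\alpha\chi_c.$$

Thus (6.1) implies

$$x_u\le\mathbb E_u[x_c+\alpha\chi_c].\tag{6.4}$$

On the other hand, $\chi_cx_c\le\log\det\Lambda_c^U-\log\det\Lambda_u^U$. Since $2^{-\ell}I\preceq\Lambda_u\preceq(L+1)I$, every path satisfies

$$\sum_k\chi_{u_k}x_{u_k}\le j\ell.\tag{6.5}$$

The function $\varphi(x)=(x-\alpha)_+^2$ is convex and nondecreasing, and $\varphi(x+\alpha)-\varphi(x)\le2\alpha x$ for $x\ge0$. By (6.4),

$$\varphi(x_u)\le\mathbb E_u[\varphi(x_c)+2\alpha\chi_cx_c].$$

Iterate to the leaves and apply (6.5). This gives $x_u\le\alpha+\sqrt{2\alpha j\ell}\le3\sqrt{\alpha\ell j}$. Maximizing over $U$ proves the first claim, by Ky Fan's principle.

The $j$th eigenvalue is therefore at most $3\sqrt{\alpha\ell/j}$. The eigenvalues are nonnegative, and their squares sum to at most $9\alpha\ell(1+\log d)\le\tau^2$.

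Finally, iterating (6.1) shows that

$$\alpha\,\mathbb E\,\#\{k:u_k\in G\setminus G'\}\le\operatorname{tr}\Pi_{\rm root}\le3\sqrt{\alpha\ell d}.$$

The choice of $L$ completes the proof. ∎

We often work in *coordinates at $u$*, meaning linear coordinates in which $\Lambda_u=I$. By (6.2) and (6.3), each child's $\Pi_c$ is then symmetric and satisfies

$$0\preceq\Pi_c\preceq\tau I,\qquad\Lambda_c=(I-\chi_c\Pi_c)^{-1}\preceq2I.\tag{6.6}$$

### 6.3 Cancelling errors at longer scales

**Partners.** Given $y$, the node $u_{k-1}$ has $B$ realized children. List those in $G$ in time order, and read the list cyclically. Draw an independent offset $h_k$ uniformly from $[H]$. If $u_k\in G$, let $u_k^+$ be its $h_k$th successor in the list. Otherwise let $u_k^+=u_k$. Define $u_k'$ in the same way from $G'$, with an independent offset $h_k'$.

For fixed offsets, both partner maps permute the children. Hence:

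> **(P)** Given $y$, $u_{k-1}$ and all choices at coarser levels, each of $u_k,u_k^+,u_k'$ is uniform on the realized children.

Let $\mathcal A_k$ be the event that $u_k\in G$ and at least $h_k$ later children lie in $G$. Then

$$\mathbb P(u_k\in G,\ \mathcal A_k^c)\le H/B=2^{-\ell}.\tag{6.7}$$

Whether $\mathcal A_k$ holds with a specified block as the partner is determined by $s$, $h_k$ and the outcomes before that block.

**Residuals.** The errors to be cancelled are $\zeta_k:=m_{u_k'}-m_{u_k}$. Define

$$A_k:=I-\chi_{u_k}\Pi_{u_k^+},\qquad r_L:=0,\qquad r_{k-1}:=A_kr_k+\zeta_k.$$

Telescoping gives

$$\sum_{k=1}^L\chi_{u_k}\Pi_{u_k^+}r_k=\sum_{k=1}^L\zeta_k-r_0.\tag{6.8}$$

Given $s$ and the offsets, $r_k$ is known by the end of the block of $u_k$.

**Tilts.** Draw $t_k$ uniformly from the block of $u_k^+$, and let $v_k=u_k^+,v_{k+1},\dots,v_L$ be its nodes. Put $\widetilde\xi_c:=\omega_c\xi_c-\mathbb E_u[\omega_c\xi_c]$, and define

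$$W_k:=\sum_{j>k}r_k^\top\Lambda_{v_{j-1}}^{-1}\widetilde\xi_{v_j}.$$

On $\mathcal A_k$, condition on $s$, the offsets and $v_k$. Then $r_k$ is fixed, and $(v_j)$ follows the law of the tree. The tilt $W_k$ is known before $y_{t_k}$ is revealed. Since $\mathbb E_u[\xi_c\widetilde\xi_c^\top]=\mathbb E_u[\omega_c\xi_c\xi_c^\top]$, equation (6.1) gives, under this conditioning,

$$\mathbb E\,W_k=0,\qquad\mathbb E[W_k\,y_{t_k}]=\Pi_{u_k^+}r_k.\tag{6.9}$$

So the tilts produce the terms on the left of (6.8). The next lemma shows that they are almost always small. Its proof is in Appendix A.

**Lemma 6.4 (Small tilts).** *For $0\le k\le L$ we have $\mathbb E[r_k^\top\Lambda_{u_k}^{-1}r_k]\le L\sqrt d$. For $k\ge1$ we have $\mathbb E[\mathbf 1_{\mathcal A_k}W_k^2]\le L\sqrt d$, and $\mathbb P(\mathcal A_k,\ |W_k|>1/2)$ is negligible.*

### 6.4 The partial forecaster

*Proof of Proposition 6.1.* We use $\ell+1$ generations of weights. Each generation cancels the errors of the next, which is twice as heavy.

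Let $G_0$ contain all nonroot nodes. For $0\le i<\ell$, apply Lemma 6.2 to $G_i$ and put $G_{i+1}=G_i'$. By (6.3),

$$\mathbb E\,\#\{k:u_k\in G_\ell\}\ge3L/4.\tag{6.10}$$

Draw independent offsets $h_{ik}$ for $0\le i\le\ell$ and $1\le k\le L$. Write $\chi_{ik}=\mathbf 1\{u_k\in G_i\}$. Let $u_{ik}^+$, $\mathcal A_{ik}$ and $t_{ik}$ be the partner, event and random round defined from $G_i$ and $h_{ik}$.

For $i<\ell$, apply Section 6.3 to the pair $(G_i,G_{i+1})$. Denote the resulting residual, partner matrix and tilt by $r_{ik}$, $\Pi_{ik}$ and $W_{ik}$. For $i=\ell$, set these three objects to zero.

With $a_i=2^{i-\ell}$, give label $s$ the value

$$p_s:=\frac{\sum_{i,k}a_i\chi_{ik}m_{u_k}}{\sum_{i,k}a_i\chi_{ik}}\tag{6.11}$$

and the weights

$$w_{t,s}:=\frac1{4L}\sum_{i,k}a_i\,\mathbb E\Big[\mathbf 1\{\mathcal A_{ik},\ t_{ik}=t,\ |W_{ik}|\le\tfrac12\}\,(1-2W_{ik})\ \Big|\ y,s\Big].$$

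**Feasibility and mass.** The value $p_s$ is known before round $s$. The weight $w_{t,s}$ is nonnegative, vanishes unless $t>s$, and depends only on $y_{<t}$.

By (P), each $t_{ik}$ is uniform on $[N]$ given $y$. Hence $\sum_sw_{t,s}\le(4L)^{-1}\sum_{i,k}2a_i\le1$. By (6.7) and (6.10), generation $\ell$ alone contributes expected mass at least $N(3/4-2^{-\ell})/4\ge N/8$.

**Error.** The residual of label $s$ is $(4L)^{-1}\sum_{i,k}a_i\,\mathbb E[Z_{ik}\mid y,s]$, where

$$Z_{ik}:=\mathbf 1\{\mathcal A_{ik},\ |W_{ik}|\le\tfrac12\}\,(1-2W_{ik})(y_{t_{ik}}-p_s).$$

Compare $Z_{ik}$ with

$$Z_{ik}^\circ:=\chi_{ik}\big(m_{u_{ik}^+}-p_s-2\Pi_{ik}r_{ik}\big).$$

We claim that $\mathbb E\big|\mathbb E[Z_{ik}-Z_{ik}^\circ\mid y,s]\big|$ is negligible. The comparison has three steps.

First, removing the restriction $|W_{ik}|\le1/2$ has negligible cost, by Lemma 6.4 and Cauchy–Schwarz.

Second, fix $s$ and all offsets except $h_{ik}$. For each value $h$ of that offset for which $\mathcal A_{ik}$ holds, let $e_h$ be the average of $(1-2W_{ik})(y_{t_{ik}}-p_s)$ over the partner block, minus $Z_{ik}^\circ$. For other values put $e_h=0$. By (6.9), $e_h$ has mean zero given the history before its block. It is known by the end of that block, so $e_1,\dots,e_H$ are orthogonal in $L^2$. Lemma 6.4 now gives

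$$\mathbb E\Big|\frac1H\sum_he_h\Big|^2=O(L\sqrt d/H).$$

Third, $\mathbb E|Z_{ik}^\circ|^2$ is polynomial in $d$ and $L$. This follows from Lemma 6.4, (6.6) and $\Lambda_u\preceq(L+1)I$. By (6.7) and Cauchy–Schwarz, the part of $Z_{ik}^\circ$ outside $\mathcal A_{ik}$ is negligible. The claim follows.

It remains to sum the ideal terms. Put $D_i=\sum_k(m_{u_{ik}^+}-m_{u_k})$. By (6.11), (6.8) and $2a_i=a_{i+1}$,

$$\sum_{i,k}a_iZ_{ik}^\circ=\sum_{i=0}^\ell a_iD_i-\sum_{i<\ell}a_{i+1}(D_{i+1}-r_{i0})=2^{-\ell}D_0+\sum_{i<\ell}a_{i+1}r_{i0}.$$

Here $|D_0|\le2L$. Also $\mathbb E|r_{i0}|^2\le2^{-\ell}L\sqrt d$, because $\Lambda_{\rm root}=2^{-\ell}I$. The expected residual norm of a uniform label is therefore negligible, and $\mathbb E\,\mathrm{err}\le\eta N$. ∎

## 7 Removing knowledge of the law

We first obtain a partial forecaster that works on every string. We then use copies of it to cover almost all rounds.

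**Lemma 7.1.** *For $N$ as in Proposition 6.1, there is a partial forecaster with $nN$ labels, where $n=O(\eta^{-2}N\log(2|\mathcal Y|))$, that has $\mathrm{mass}\ge N/16$ and $\mathrm{err}\le32\eta N$ on every string in $\mathcal Y^N$.*

*Proof.* Consider the payoff $\mathrm{mass}/N-\mathrm{err}/(32\eta N)$, whose range has length $O(1/\eta)$. Against each law, some partial forecaster with $N$ labels has expected payoff at least $3/32$. There are finitely many strings, so the minimax theorem gives a finite mixture with expected payoff at least $5/64$ on every string.

Sample $n$ members of this mixture independently. By Hoeffding's inequality and a union bound, some sample has average payoff at least $1/16$ on all strings. Run these members with disjoint labels and divide their weights by $n$. Mass and error are then the averages over the members, and the payoff bound implies both conclusions. ∎

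*Proof of Theorem 2.1.* By John's theorem, choose coordinates with $|x|\le\|x\|\le\sqrt d\,|x|$. Let $\mathcal Y\subseteq\mathcal P$ be a Euclidean $\eta$-net of size at most $(3/\eta)^d$. Put $b=\lceil n/\eta^2\rceil$ and $\rho=\lceil16\log(1/\eta)\rceil$, and suppose $T\ge Nb/\eta$.

**The forecaster.** Arrange $\rho$ stations in a line, each with its own copy of the partial forecaster from Lemma 7.1. Every round is first offered to station 1. A station draws a label according to its current weights and announces that label's value. With the remaining probability, it passes the round to the next station. If all stations pass, announce a fixed point of $\mathcal P$.

Each station groups the rounds offered to it into batches of $b$ and keeps its weights fixed during a batch. It then rounds the mean outcome of the batch to $\mathcal Y$ and feeds this to its copy as one outcome. It restarts after each *epoch* of $N$ batches.

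**Error at one station.** Treat labels from different epochs as distinct, so there are at most $2nT/b$ labels. The realized residual of a label is its probability-weighted residual plus a sampling error.

By Lemma 7.1 and the rounding bound, the weighted residuals from complete epochs have total norm at most $33\eta T$. Those from the incomplete epoch have total norm at most $2Nb\le2\eta T$.

The outcome is chosen without seeing the current draws, so each sampling error is a martingale. Their second moments sum to at most $4T$. By Cauchy–Schwarz, their expected norms sum to at most $\sqrt{(2nT/b)\,4T}\le3\eta T$. One station therefore contributes at most $38\eta T$.

**Uncovered rounds.** Let $n_j$ be the expected number of rounds passed by the first $j$ stations. In a complete epoch, the acceptance probabilities sum to at least $Nb/16$. Thus $n_{j+1}\le\frac{15}{16}n_j+Nb$, and $n_\rho\le17\eta T$. These rounds contribute at most $34\eta T$.

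Merging labels with equal values cannot increase the error. Hence

$$\mathbb E\,\mathrm{ECE}\le\sqrt d\,(38\rho+34)\,\eta T.$$

Take $\eta$ to be a small constant multiple of $\varepsilon^2/d$. The right side is then at most $\varepsilon T$, and

$$\log(Nb/\eta)=2\log N+O(\log(2d/\varepsilon))$$

has the required size. Lemma 4.1 transfers the bound to calibration distance. ∎

## 8 Discussion and open directions

The construction uses a fixed point on the tree of all histories and a minimax mixture. Whether the same horizon can be reached in subexponential running time remains open.

The upper and lower bounds on the logarithm of the horizon differ by a polylogarithmic factor. For calibration distance, we have matched them only at accuracies $K^{-a}$ with $a\ge3/2$. Finally, Theorem 2.1 is aimed at growing dimension. It does not determine the optimal power of $T$ when $K$ is fixed.

## A Deferred upper-bound details

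This appendix proves Lemma 6.4. Let $\mathcal F_j$ be generated by the entire string $y$, the node $u_j$, and the offsets and random rounds at levels up to $j$. By (P), $\mathbb E[\zeta_j\mid\mathcal F_{j-1}]=0$. The definition of $G'$ gives

$$\zeta_j^\top\Lambda_{u_{j-1}}^{-1}\zeta_j\le4\alpha.\tag{A.1}$$

### A.1 Products of the matrices $A_j$

Work in coordinates at $u_{j-1}$. Put $P=\chi_{u_j}\Pi_{u_j}$ and $P^+=\chi_{u_j}\Pi_{u_j^+}$. By (P), these matrices have the same law given $\mathcal F_{j-1}$. Define

$$\Omega:=A_j\Lambda_{u_j}A_j^\top=(I-P^+)(I-P)^{-1}(I-P^+).$$

For $a\in\{1,2\}$, we claim that

$$\Omega^a\preceq I+a\big(\tfrac54P-\tfrac74P^+\big).\tag{A.2}$$

To see this, expand $\Omega^a$ as a power series. Its terms of degree at most one are $I+a(P-2P^+)$. Any word $w$ of length $q\ge2$ in $P,P^+$ satisfies

$$|v^\top wv|\le\tau^{q-1}\,v^\top(P+P^+)v,$$

by Cauchy–Schwarz on its first and last factors. The remaining terms therefore contribute $O(\tau)\,v^\top(P+P^+)v$. This proves (A.2) for small $c_0$.

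Fix $k$ and an $\mathcal F_k$-measurable matrix $Q\succeq0$. For $j\ge k$, set

$$U_j=A_{k+1}\cdots A_j,\qquad Q_j=U_j^\top QU_j,\qquad q_j=\|Q_j\|_{u_j},$$

with $U_k=I$. We show that **$q_j^{2\ell}$ is a supermartingale**. We may assume $q_{j-1}>0$. In the same coordinates,

$$q_j^2=\operatorname{tr}(Q_{j-1}\Omega Q_{j-1}\Omega)\le\operatorname{tr}(Q_{j-1}^2\Omega^2)\le q_{j-1}^2(1+z).$$

Here $z=\frac52\beta-\frac72\beta^+$, where $\beta=\operatorname{tr}(Q_{j-1}^2P)/q_{j-1}^2$ and $\beta^+$ is defined likewise from $P^+$.

The variables $\beta,\beta^+$ lie in $[0,\tau]$ and have a common conditional mean $\bar\beta$. So $z$ has conditional mean $-\bar\beta$ and conditional second moment at most $26\tau\bar\beta$. Since $|\ell z|\le1$,

$$\mathbb E[e^{\ell z}\mid\mathcal F_{j-1}]\le1-\ell\bar\beta+26\ell^2\tau\bar\beta\le1.$$

This proves the supermartingale property.

The sum

$$Q^{1/2}r_k=\sum_{j>k}Q^{1/2}U_{j-1}\zeta_j\tag{A.3}$$

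is a martingale. By (A.1), its squared increments are at most $4\alpha q_{j-1}$. Taking $Q=\Lambda_{u_k}^{-1}$, so that $q_k=\sqrt d$, gives

$$\mathbb E[r_k^\top\Lambda_{u_k}^{-1}r_k\mid\mathcal F_k]\le4\alpha L\sqrt d\le L\sqrt d.\tag{A.4}$$

This proves the first assertion of Lemma 6.4.

### A.2 The covariance of the residual

For $u=u_k$, define

$$\widehat\Gamma_u:=\mathbb E[r_kr_k^\top\mid\mathcal F_k],\qquad\Gamma_u:=\mathbb E_u\widehat\Gamma_u.$$

The first matrix is determined by the outcomes through the end of the block. The second is known at its start.

**Lemma A.1.** *Outside an event of negligible probability, $\|\widehat\Gamma_{u_k}\|_{u_k}^*\le20\tau$ for all $k$.*

*Proof.* Both matrices vanish at the leaves. For $k<L$, use coordinates at $u=u_k$ and write $c,A,\zeta$ for $u_{k+1},A_{k+1},\zeta_{k+1}$. Since $\mathbb E[r_{k+1}\mid\mathcal F_{k+1}]=0$,

$$\widehat\Gamma_u=\mathbb E[A\Gamma_cA+\zeta\zeta^\top\mid\mathcal F_k]+\mathcal E,\qquad\mathcal E:=\mathbb E[A\Theta_cA\mid\mathcal F_k],\tag{A.5}$$

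where $\Theta_c=\widehat\Gamma_c-\Gamma_c$.

**The term $\mathcal E$.** List the $B$ realized children in time order. Both $\chi_c\Theta_c$ and $(1-\chi_c)\Theta_c$ are martingale differences in this order. By (A.4) and (6.6), they have Frobenius norm $O(L\sqrt d)$. Let $\Xi$ be the largest Frobenius norm of a partial sum of either sequence. Doob's inequality gives $\mathbb E_u\Xi=O(L\sqrt{dB})$.

The children outside $G$ contribute at most $\Xi/B$ to $\|\mathcal E\|_F$. Suppose $n_G\ge1$ children lie in $G$, and group their terms by partner. A partner $v$ contributes

$$\frac1{BH}(I-\Pi_v)\Big(\sum_{h=1}^H\Theta_{\operatorname{pred}_h(v)}\Big)(I-\Pi_v),$$

where $\operatorname{pred}_h$ is the $h$th cyclic predecessor. The inner sum splits into at most $H/n_G+2$ runs of consecutive terms, each of norm at most $2\Xi$. Summing over $v$ gives $\|\mathcal E\|_F\le7\Xi/H$. Hence

$$\mathbb E_u\|\mathcal E\|_F\le\nu,\qquad\nu=O(L\sqrt d\,2^{-\ell}).\tag{A.6}$$

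**A matrix induction.** Put $g(x)=x-21x^2$, so that $x/2\le g(x)\le x$ on $[0,\tau]$. We prove by backward induction on $k$ that

$$\Gamma_u\preceq8\,g(\Pi_u)\Lambda_u+(L-k)\nu\Lambda_u.\tag{A.7}$$

Use $P,P^+,\Omega$ from Section A.1 at level $k+1$, and put $J=P^+-P$. For $c\in G$, writing $g$ for $g(P)$,

$$A\,g\Lambda_cA=g(I-P)-Jg-gJ+Jg(I-P)^{-1}J.$$

We have $-Jg-gJ\preceq\frac14g^2+4J^2$. Therefore

$$A\,g(\Pi_c)\Lambda_cA\preceq g(\Pi_c)-\tfrac14P^2+5J^2.$$

This also holds for $c\notin G$, where $P=J=0$.

Let $\overline\Pi=\mathbb E_u\Pi_c$, $S=\mathbb E_u(\Pi_c-\overline\Pi)^2$ and $\pi=\mathbb E_u\chi_c$. Then $\mathbb E_ug(\Pi_c)=g(\overline\Pi)-21S$. Property (P) and the inequality $(M+M')^2\preceq2M^2+2M'^2$ for symmetric matrices give

$$\mathbb E_uJ^2\preceq4S,\qquad\pi\overline\Pi^2\preceq2\,\mathbb E_uP^2+2S.$$

Combining these bounds,

$$\mathbb E_u[A\,g(\Pi_c)\Lambda_cA]\preceq g(\overline\Pi)-\tfrac\pi8\overline\Pi^2.\tag{A.8}$$

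Next let $V=\mathbb E_u[\omega_c\xi_c\xi_c^\top]$. Then $\Pi_u=\overline\Pi+V$ and $V^2\preceq\alpha\pi V$. If $\pi>0$,

$$21(\overline\Pi V+V\overline\Pi)\preceq\tfrac\pi8\overline\Pi^2+\tfrac{8\cdot21^2}\pi V^2.$$

Because $\alpha$ is small, expanding $g(\overline\Pi+V)$ gives

$$g(\Pi_u)\succeq g(\overline\Pi)-\tfrac\pi8\overline\Pi^2+\tfrac12V.\tag{A.9}$$

If $\pi=0$, then $V=0$ and (A.9) is immediate.

Finally, $\mathbb E_u\zeta\zeta^\top\preceq4V$, by (P) and because $\omega=1$ on $G'$. Also $\mathbb E_u\Omega\preceq I$, by (A.2). Insert the induction hypothesis into the expectation of (A.5), and apply (A.6), (A.8) and (A.9). This proves (A.7).

**Conclusion.** By (A.7) and (6.3), every node has $\|\Gamma_u\|_u^*\le8\tau+L\nu\sqrt d\le9\tau$. Equations (A.5), (A.1) and (6.6) now give

$$\|\widehat\Gamma_u\|_u^*\le18\tau+4\alpha+\|\mathcal E\|_F.$$

Markov's inequality with (A.6), followed by a union bound over the levels, completes the proof. ∎

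### A.3 Tails of the tilts

We use the following standard form of the John–Nirenberg inequality.

**Lemma A.2.** *Let $(M_j)_{j=0}^m$ be a square-integrable Euclidean martingale for a filtration $(\mathcal G_j)$, with $M_0=0$, and let $\sigma>0$. Let $\mathcal O$ be the event that all increments have norm at most $\sigma$ and $\mathbb E[|M_m-M_j|^2\mid\mathcal G_j]\le\sigma^2$ for all $j$. Then $\mathbb P(\mathcal O,\ |M_m|\ge3\ell\sigma)\le4^{-\ell}$.*

*Proof.* Starting at time zero, stop whenever the martingale has moved by at least $2\sigma$ since the previous stop. If the variance bound holds at a stop, Doob's inequality bounds the conditional probability of another stop by $1/4$. On $\mathcal O$, each completed move has length less than $3\sigma$. Reaching $3\ell\sigma$ therefore requires at least $\ell$ completed moves. ∎

**One quadratic form.** Let $Q\succeq0$ be $\mathcal F_k$-measurable with $\|Q\|_{u_k}\le2\tau$. By Section A.1, all $q_j$ are at most $2e\tau$, except with probability $e^{-2\ell}$. The remaining variance of the martingale (A.3) at level $j$ is

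$$\operatorname{tr}(Q_j\widehat\Gamma_{u_j})\le q_j\|\widehat\Gamma_{u_j}\|_{u_j}^*.$$

Lemma A.1 and Lemma A.2 with $\sigma=11\tau$ now show that, outside an event of negligible probability,

$$r_k^\top Qr_k\le(33\ell\tau)^2.\tag{A.10}$$

**The forms that control $W_k$.** For a node $v$ with child $c$, define

$$R_c:=\Lambda_v^{-1}\widetilde\xi_c\widetilde\xi_c^\top\Lambda_v^{-1},\qquad F_v:=\mathbb E_v[R_c+F_c],$$

with $F=0$ at the leaves. The definition of $\omega$ gives $\|R_c\|_v\le4\alpha\le\tau$.

We also have $F_v\preceq\Lambda_v^{-1}X_v\Lambda_v^{-1}$, by backward induction. Indeed, in coordinates at $v$,

$$F_v\preceq\mathbb E_v\big[\omega_c\xi_c\xi_c^\top+(I-\chi_c\Pi_c)\Pi_c\big]\preceq X_v.$$

Thus $\|F_v\|_v\le\tau$.

Along the path $v_k,\dots,v_L$ of $t_k$, we have $\Lambda_{u_k}\preceq2\Lambda_{u_{k-1}}\preceq2\Lambda_{v_j}$. The forms $F_{v_j}$ for $j\ge k$, and $R_{v_j}$ for $j>k$, therefore have $\|\cdot\|_{u_k}$-norm at most $2\tau$. They are also $\mathcal F_k$-measurable. By a union bound, (A.10) holds for all of them outside an event of negligible probability.

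On $\mathcal A_k$, now use the filtration generated by $s$, the offsets and $v_j$. In this filtration $W_k$ is a martingale, with squared increments $r_k^\top R_{v_j}r_k$ and remaining variances $r_k^\top F_{v_j}r_k$. Apply Lemma A.2 with $\sigma=33\ell\tau$. Outside an event of negligible probability, on $\mathcal A_k$ we have

$$|W_k|<99\ell^2\tau=99c_0\le\tfrac12.$$

Finally, (A.4) gives

$$\mathbb E[\mathbf 1_{\mathcal A_k}W_k^2]=\mathbb E[\mathbf 1_{\mathcal A_k}r_k^\top F_{v_k}r_k]\le2\tau L\sqrt d\le L\sqrt d.$$

This completes the proof of Lemma 6.4. ∎
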